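\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\HS}{\mathcal H}
\newcommand{\Dist}{\mathcal D}
\newcommand{\Alg}{\mathcal A}
\newcommand{\ZZ}{\tilde Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ecmi}{\mathrm{eCMI}^{k,m}_{\Dist}}
\newcommand{\loo}{\mathrm{LOO}^{e}\mathrm{CMI}_{\Dist}}
\newcommand{\Rloo}{\hat R_{\mathrm{loo}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
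\DeclareMathOperator{\err}{err}

\begin{document}

\title[Sharp Risk Bounds via Evaluated CMI]
{Sharp Risk Bounds via Conditional Mutual Information, from Leave-One-Out to Leave-Half-Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Haghifam, Moran, Roy, and Dziugaite (2022) showed that the leave-one-out
evaluated conditional mutual information (CMI) of the one-inclusion graph
algorithm certifies risk $(2+o(1))d/n$ for classes of VC dimension $d$.
We obtain the optimal constant $1$, and we determine which splits of the
supersample allow it. When a fraction $1/k$ of the supersample is held out,
evaluated CMI certifies risk $(1+O(1/\log k))\,d/(n+1)$ for a suitable
one-inclusion graph algorithm. No interpolating learner avoids the term of
order $1/\log k$, even on thresholds. In the standard framework, $k=2$, we
give a deterministic one-inclusion graph algorithm whose evaluated CMI is at
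most $61d$ on every realizable supersample. In contrast, there are classes on
which every one-inclusion graph algorithm has non-evaluated CMI
$\Omega(d\log(n/d))$. We also show that leave-one-out evaluated CMI determines
the risk of every interpolating algorithm to within a factor $1+1/\log(n+1)$,
however fast the risk decays.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about how accurately information measures can certify the risk
of a classification algorithm. Let $\Dist$ be a distribution on
$\XX\times\YY$, and let a possibly randomized algorithm $\Alg$ map a training
sequence $S_n\sim\Dist^n$ to a classifier $\Alg(S_n)$. We use the $0$--$1$ loss
throughout. The \emph{risk} $R_\Dist(\Alg)$ is the probability that
$\Alg(S_n)$ misclassifies an independent example from $\Dist$. The algorithm
is \emph{interpolating} if it almost surely makes no training errors, in which
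case its risk is also its expected generalization error.

If $\Dist$ is realizable by a class of VC dimension $d$, the one-inclusion
graph algorithm of Haussler, Littlestone, and Warmuth \cite{HLW} has risk at
most $d/(n+1)$. No algorithm improves this bound by more than a factor
$1+o(1)$ \cite{LLS}. Steinke and Zakynthinou \cite{SZ,SZopen} introduced
conditional mutual information (CMI), which measures what the output reveals
about the choice of $n$ training points from a supersample of size $2n$, and
asked whether it recovers the rate $d/n$. In its \emph{evaluated} version, only
the losses of the output on the supersample are observed.

Haghifam, Moran, Roy, and Dziugaite \cite{HMRD} reduced the supersample to
$n+1$ points. For the resulting leave-one-out evaluated CMI, they proved that
an interpolating algorithm with risk $R$ satisfies
\begin{equation}\label{eq:old-univ}
R\log(n+1)\le\loo(\Alg)\le R\log(n+1)+\mathrm H_b(R),
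\end{equation}
where $\mathrm H_b$ is the binary entropy, and that the one-inclusion graph
algorithm satisfies
\begin{equation}\label{eq:old-vc}
\loo(\Alg)\le\frac d{n+1}\bigl(2\log(n+1)+1\bigr)
\end{equation}
\cite[Thms.~3.3 and 4.1]{HMRD}. This certifies about twice the optimal risk.
Their second open problem asks whether the entropy term in
\eqref{eq:old-univ} can be tightened. Their third begins by asking whether the
standard framework gives an optimal bound for the one-inclusion graph
algorithm, or whether there is a lower bound.

\subsection{Our Results}

We work with a family of splits that contains both frameworks.

\begin{definition}
Let $k\ge2$, $m\ge1$, and $n=m(k-1)$. Let $\ZZ=(\ZZ_{ij})$ be a $k\times m$
array of i.i.d.\ examples from $\Dist$, and let $U$ be uniform on $[k]^m$ and
independent of $\ZZ$. Entry $U_j$ of column $j$ is \emph{held out}, and $S_n$
lists the remaining entries column by column. Let $L_{ij}$ be the loss of
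$\Alg(S_n)$ on $\ZZ_{ij}$. We define
\[
\ecmi(\Alg)=I(L;U\mid\ZZ).
\]
\end{definition}

The case $m=1$ is $\loo$, and the case $k=2$ is the standard evaluated CMI.
In Section~\ref{sec:gen} we show that an interpolating algorithm has risk at
most $\ecmi(\Alg)/(m\log k)$, and that this conversion is the best possible.

In Section~\ref{sec:loo} we replace $\mathrm H_b(R)$ in \eqref{eq:old-univ} by
$(1-R)\log\frac1{1-R}$, which is at most $R$, and show that the resulting
bounds are attained at every $n$. This settles the second problem of
\cite{HMRD}. We then prove our main technical result: after a slight
smoothing, any binary prediction rule obeys a similar upper bound for
\emph{every} split.

In Section~\ref{sec:vc} we apply this to VC classes. For $m=1$ we remove the
factor $2$ from \eqref{eq:old-vc}. In general we construct a one-inclusion
graph algorithm with
\begin{equation}\label{eq:headline}
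R_\Dist(\Alg)\le\frac{\ecmi(\Alg)}{m\log k}
\le\frac d{n+1}\Bigl(1+\frac{1+o(1)}{\log k}\Bigr),
\end{equation}
where the $o(1)$ term depends only on $k$, is bounded, and vanishes as
$k\to\infty$. A lower bound for all interpolating algorithms shows that the
order $1/\log k$ is correct. Thus, for interpolating algorithms, evaluated CMI
recovers the VC bound with its exact constant if and only if the held-out
fraction tends to zero. For $k=2$ we also give a deterministic one-inclusion
graph algorithm with evaluated CMI at most $61d$ on every realizable
supersample.

In Section~\ref{sec:hier} we show that evaluation is essential for this
algorithm. On some classes, every probability assignment has non-evaluated CMI
$\Omega(d\log(n/d))$. So the question of \cite{HMRD} about the one-inclusion
graph algorithm has a positive answer for evaluated CMI and a negative answer
for CMI. We do not settle whether some other improper learner has
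non-evaluated CMI $O(d)$.

\subsection{Related Work}

Apart from \cite{HMRD}, the closest work is that of Hanneke and Wang
\cite{HW}, who first obtained standard evaluated CMI $O(d)$. Given a base
learner with risk bound $R(\cdot)$, their randomized majority of five has
worst-case evaluated CMI at most $1920\,nR(n/5)$ and expected training error
at most $5R(n/5)$. Our learners interpolate and are one-inclusion graph
algorithms. They can be chosen either deterministic or with a risk bound
arbitrarily close to $d/(n+1)$. We borrow from \cite{HW} the plan of bounding
information one supersample point at a time and suppressing mistakes at points
where mistakes are rare; see also \cite{Maj3}. There, the suppression comes
from training on disjoint parts of the data, which costs a constant factor. We
instead use subsampling, a form of bagging \cite{Breiman}, and analyze it by
hypercontractivity. This works even when almost all of the data are kept.

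Haghifam et al.\ \cite{Unified} proved that deterministic one-inclusion graph
algorithms have evaluated CMI $O(d\log n)$, and removed the logarithm in a
special case by randomizing. They also ruled out CMI $O(d)$ for proper
learners \cite{Proper}. That result does not cover the one-inclusion graph
algorithm, which is improper. The choice of probability assignment is known to
matter for high-probability risk bounds \cite{ACSZ}. Rammal et al.\
\cite{Rammal} also study leave-one-out CMI, and Lu et al.\ \cite{Lu} develop
generalization bounds with several held-out points. We do not claim
intermediate splits as a new idea.

\subsection{Notation}

Logarithms are natural and $0\log0=0$. As in \cite{HMRD}, $I^{\ZZ}$ denotes
mutual information under the conditional law given $\ZZ$, so that
$I(L;U\mid\ZZ)=\EE\,I^{\ZZ}(L;U)$. For a random variable $g\ge0$, let
$\Ent(g)=\EE[g\log g]-\EE[g]\log\EE[g]$ and $\sd(g)=\sqrt{\Var(g)}$. For a
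vector, $\Ent$ and $\Var$ refer to a uniformly random entry. For a sequence
$s$, we write $s_{-i}$ for $s$ without its $i$th entry, and $s^{(p)}$ for the
random subsequence that keeps each entry independently with probability $p$.
Evaluated quantities involve only finitely many predictions, so we allow an
algorithm to toss a separate coin for each input. All prediction rules are
assumed measurable, which is automatic when $\XX$ is countable.

\section{Generalization Bounds}\label{sec:gen}

For an interpolating algorithm, define
\[
\kappa_{ij}=\PP(L_{ij}=1\mid\ZZ,\,U_j=i),\qquad
\bar\kappa_j=\frac1k\sum_{i=1}^k\kappa_{ij}.
\]
Given $U$, the training examples and any held-out example are i.i.d., so
$\EE\kappa_{ij}=R_\Dist(\Alg)$. The information in a single column can be
computed exactly.

\begin{lemma}\label{lem:column}
If $\Alg$ is interpolating, then almost surely
\[
I^{\ZZ}(L_{\cdot j};U_j)=\bar\kappa_j\log k+\Ent(1-\kappa_{\cdot j}).
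\]
\end{lemma}

\begin{proof}
Condition on $\ZZ$. Given $U_j=i$, the column $L_{\cdot j}$ is the $i$th unit
vector with probability $\kappa_{ij}$ and is zero otherwise. Its marginal law
gives these two outcomes probabilities $\kappa_{ij}/k$ and $1-\bar\kappa_j$.
Averaging the KL divergences gives
\[
\frac1k\sum_{i=1}^k\Bigl(\kappa_{ij}\log k
+(1-\kappa_{ij})\log\frac{1-\kappa_{ij}}{1-\bar\kappa_j}\Bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:gen}
Every interpolating algorithm satisfies
\[
\ecmi(\Alg)\ge mR_\Dist(\Alg)\log k
+\frac12\sum_{j=1}^m\EE\Var(\kappa_{\cdot j}).
\]
In particular, $R_\Dist(\Alg)\le\ecmi(\Alg)/(m\log k)$.
\end{theorem}

\begin{proof}
The $U_j$ are independent given $\ZZ$, so
$I^{\ZZ}(L;U)\ge\sum_jI^{\ZZ}(L_{\cdot j};U_j)$. Since $t\log t-t^2/2$ is
convex on $[0,1]$, we have
$\Ent(1-\kappa_{\cdot j})\ge\Var(\kappa_{\cdot j})/2$. Apply
Lemma~\ref{lem:column} and take expectations.
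\end{proof}

\begin{remark}\label{rem:equality}
For $m=1$, the risk bound is \cite[Thm.~2.1]{HMRD}. It is attained for all
$k$, $m$, and $R\in[0,1]$. Take uniform inputs on $[0,1]$, all labelled $0$.
Predict $0$ on training inputs, and predict $1$ at each other input
independently with probability $R$. The pairs $(L_{\cdot j},U_j)$ are then
independent and $\kappa_{ij}=R$, so $\ecmi(\Alg)=mR\log k$.
\end{remark}

\section{An Exact Connection with Leave-One-Out Error}\label{sec:loo}

When $m=1$, the average $\bar\kappa_1$ is the leave-one-out error $\Rloo$ on
the supersample, and Lemma~\ref{lem:column} is a formula for $I^{\ZZ}(L;U)$.
Let $\psi(t)=(1-t)\log\frac1{1-t}$. This function is concave on $[0,1]$ and
satisfies $\psi(t)\le t$.

\begin{theorem}\label{thm:loo}
Let $\Alg$ be interpolating, with risk $R$. Then
\[
R\log(n+1)\le\loo(\Alg)\le R\log(n+1)+\psi(R).
\]
For every $n$, the lower bound is attained for all $R\in[0,1]$, and the upper
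bound is attained whenever $(n+1)R$ is an integer.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:gen} and Remark~\ref{rem:equality} cover the lower bound.
For the upper bound,
\begin{equation}\label{eq:psi}
\Ent(1-\kappa_{\cdot1})=\psi(\Rloo)-\frac1{n+1}\sum_i\psi(\kappa_{i1})
\le\psi(\Rloo),
\end{equation}
and $\EE\psi(\Rloo)\le\psi(R)$ by concavity.

For equality, let $R=j/(n+1)$ and use the distribution of
Remark~\ref{rem:equality}. Predict $1$ at $x$ exactly when $x$ is not a
training input and fewer than $j$ training inputs exceed $x$. Then
$\kappa_{i1}=1$ for the $j$ largest points of the supersample and
$\kappa_{i1}=0$ for the others. Hence $\Rloo=R$ almost surely, and
\eqref{eq:psi} is an equality.
\end{proof}

\begin{remark}
The two bounds differ by a factor of at most $1+1/\log(n+1)$. In
\eqref{eq:old-univ}, the corresponding factor tends to $1+\beta$ when
$R=n^{-\beta}$, and it is unbounded when $R$ decays faster than every
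polynomial.
\end{remark}

\subsection{Universality for Every Split}

For general $m$, summing the entropies of the losses gives only
$km\,\mathrm H_b(R/k)\approx mR\log(k/R)$. We now remove the term $\log(1/R)$
by modifying the algorithm slightly. From here on, $\YY=\{0,1\}$.

A \emph{base rule} assigns to a finite training sequence $s$ and an input $x$
a probability $b(s,x)$ of predicting $1$. Its error probability on $(x,y)$ is
$\err(s,(x,y))=|b(s,x)-y|$. Given a class $\HS\subseteq\{0,1\}^\XX$, we say
that $s$ \emph{forces} the label of $x$ if all hypotheses in $\HS$ consistent
with $s$ agree at $x$. For $0<\eps\le1/4$, let
\[
\phi(t)=\min\Bigl\{1,\max\Bigl\{0,\frac{t-\eps}{1-2\eps}\Bigr\}\Bigr\}.
\]
For $t,t'\in[0,1]$ we have
\begin{equation}\label{eq:phi}
\phi(t)+\phi(1-t)=1,\qquad \phi(t)\le\frac t{1-\eps},\qquad
|\phi(t)-\phi(t')|\le\frac{|t^2-t'^2|}\eps.
\end{equation}
The last inequality holds because
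$0\le\phi'(t)\le2\cdot\ind[t>\eps]\le2t/\eps$ almost everywhere.

\begin{definition}
The \emph{$\eps$-smoothing} $\Alg^\eps$ of $b$ relative to $\HS$ predicts the
forced label whenever there is one. At any other input $x$ it predicts $1$
with probability $\phi\bigl(\EE\,b(s^{(1-\eps)},x)\bigr)$, independently for
distinct inputs.
\end{definition}

The smoothing interpolates every sequence realizable by $\HS$. One may take
$\HS=\{0,1\}^\XX$, in which case only the training labels are forced.

\begin{theorem}\label{thm:smooth}
Let $0<\eps\le1/4$, and suppose that finite samples from $\Dist$ are almost
surely realizable by $\HS$. Let $R_\eps=\EE\err(S_n^{(1-\eps)},Z)$, where
$Z\sim\Dist$ is independent of $S_n$. For all $k\ge2$ and $m\ge1$,
\[
\ecmi(\Alg^\eps)\le\frac{mR_\eps}{1-\eps}\bigl(\log k+1+\Delta(\eps,k)\bigr),
\]
where
\[
\Delta(\eps,k)=
\begin{cases}
20\,\eps^{-1}\log^2(1/\eps)&\text{if }k<9\eps^{-2},\\
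6\,\eps^{-3/2}k^{-1/4}&\text{if }k\ge9\eps^{-2}.
\end{cases}
\]
\end{theorem}

The proof uses one external result. Give $[k]^\ell$ the uniform measure. The
noise operator $\mathsf T_\rho$ on this space is the $\ell$-fold tensor power
of $h\mapsto\rho h+(1-\rho)\EE h$. For $0<\rho\le1$ it is self-adjoint and
invertible, it satisfies
$\mathsf T_\rho\mathsf T_{\rho'}=\mathsf T_{\rho\rho'}$, and
$\|\mathsf T_\rho h\|_2\le\rho\|h\|_2$ whenever $\EE h=0$. The General
Hypercontractivity Theorem \cite[Ch.~10]{ODonnell} states that, for $r>2$,
\begin{equation}\label{eq:hyper}
\|\mathsf T_\rho h\|_r\le\|h\|_2\quad\text{whenever}\quad
\rho^2\le\rho_r^2:=\frac{k^{-(1-2/r)}}{r-1}.
\end{equation}

The next lemma says that subsampling the training set acts on $U$ like such an
operator. Keep each training example independently with probability
$p\in(0,1)$. Let $M_j\subseteq[k]$ be the set of positions in column $j$ that
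are held out or discarded. For a fixed supersample, the sets $M_j$ determine
the subsample, and the pairs $(U_j,M_j)$ are independent.

\begin{lemma}\label{lem:hyper}
Let $f=f(M_1,\dots,M_\ell)$ take values in $[0,1]$, and put
\[
\alpha=\EE f,\qquad q=\EE[f\mid U_1,\dots,U_\ell],\qquad
\sigma^2=\frac{p+p^2+\dots+p^{k-1}}{k-1}.
\]
If $\sigma\le\rho_r$, then $\|q\|_r\le\sqrt\alpha$. If $\sigma\le\rho_4$, then
also $\|q-\alpha\|_4\le(\sigma/\rho_4)\sqrt\alpha$.
\end{lemma}

\begin{proof}
Let $\mathsf K$ be the operator $f\mapsto q$ between the two $L^2$ spaces.
Consider first a single column. Given $M_1$, the index $U_1$ is uniform on
$M_1$. So $\mathsf K\mathsf K^*$ is the Markov operator that draws $M_1$ given
$U_1$ and then moves to a uniform element of $M_1$. Since $|M_1|-1$ is
binomial with parameters $k-1$ and $1-p$, the probability of staying put is
\[
\EE\frac1{|M_1|}=\frac{1-p^k}{k(1-p)}=\sigma^2+\frac{1-\sigma^2}k.
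\]
All other destinations are equally likely, so
$\mathsf K\mathsf K^*=\mathsf T_{\sigma^2}$. Taking tensor powers gives the
same identity for $\ell$ columns.

It follows that
$(\mathsf T_\sigma^{-1}\mathsf K)(\mathsf T_\sigma^{-1}\mathsf K)^*$ is the
identity, so $\mathsf T_\sigma^{-1}\mathsf K$ has norm one. Hence
$q=\mathsf T_\sigma h$ for a function $h$ with $\EE h=\alpha$ and
$\|h\|_2\le\|f\|_2\le\sqrt\alpha$. The first claim now follows from
\eqref{eq:hyper}. For the second,
\[
\|q-\alpha\|_4
=\|\mathsf T_{\rho_4}\mathsf T_{\sigma/\rho_4}(h-\alpha)\|_4
\le\frac\sigma{\rho_4}\|h-\alpha\|_2\le\frac\sigma{\rho_4}\sqrt\alpha.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $p=1-\eps$ and fix a realizable supersample $z$. Positions holding the
same example have the same loss, and losses on distinct examples are
independent given $U$. Choose one position for each distinct example, apply
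subadditivity for conditionally independent observations, and add back the
other positions. This gives
\begin{equation}\label{eq:subadd}
I(L;U)\le\sum_{i,j}I(L_{ij};U).
\end{equation}

Fix a position $(i,j)$. Until the last step of the proof, expectations are
conditional on $U_j=i$. Define
\begin{gather*}
g=\PP(L_{ij}=1\mid U),\qquad q=\EE[\err(S_n^{(p)},z_{ij})\mid U],\\
\bar g=\EE g,\qquad\alpha=\EE q,\qquad a=\alpha/(1-\eps).
\end{gather*}
Forced labels are correct, so \eqref{eq:phi} gives $g\le\phi(q)$ and
$\bar g\le\EE\phi(q)\le a$. After averaging over the subsampling in column
$j$, Lemma~\ref{lem:hyper} applies to $q$ as a function of the other $m-1$
columns. (For $m=1$, $q$ is constant and the conclusions are immediate.)

The loss $L_{ij}$ vanishes unless $U_j=i$. Using
$t\log(1/t)\le\mathrm H_b(t)\le t\log(e/t)$, we obtain
\begin{equation}\label{eq:onepoint}
I(L_{ij};U)=\mathrm H_b(\bar g/k)-\frac1k\EE\,\mathrm H_b(g)
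\le\frac1k\bigl(\bar g\log k+\bar g+\Ent(g)\bigr).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\bar g+\Ent(g)\le a\bigl(1+\Delta(\eps,k)\bigr).
\end{equation}
We may assume that $\bar g>0$.

\emph{Case $k<9\eps^{-2}$.} Let $\gamma=\eps/(8\log(1/\eps))<1/2$ and
$r=2/(1-\gamma)$. Since $k\le\eps^{-4}$ and $\log(1/\eps)\ge1$,
\[
\rho_r^2=k^{-\gamma}\,\frac{1-\gamma}{1+\gamma}
\ge e^{-\gamma(\log k+3)}\ge e^{-\eps}\ge p\ge\sigma^2.
\]
Because $\phi$ vanishes on $[0,\eps]$, Markov's inequality and
Lemma~\ref{lem:hyper} give $\bar g\le\PP(q>\eps)\le\eps^{-r}a^{r/2}$. Raising
this to the power $2/r=1-\gamma$ shows that
$\bar g^{-\gamma}\le a/(\eps^2\bar g)$. Therefore
\[
\Ent(g)\le\bar g\log\frac1{\bar g}
\le\frac1\gamma\Bigl(2\bar g\log\frac1\eps+\bar g\log\frac a{\bar g}\Bigr)
\le\frac a\gamma\Bigl(2\log\frac1\eps+\frac1e\Bigr)\le a\,\Delta(\eps,k).
\]

\emph{Case $k\ge9\eps^{-2}$.} Now $\sigma^2\le p/(\eps(k-1))\le1/(\eps k)$ and
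$\rho_4^2=1/(3\sqrt k)$, so $\sigma^2/\rho_4^2\le3/(\eps\sqrt k)\le1$. Let
$G=\phi(q)$ and $c=\EE G$. By \eqref{eq:phi}, the Cauchy--Schwarz inequality,
and Lemma~\ref{lem:hyper},
\begin{equation}\label{eq:sd}
\sd(G)\le\|\phi(q)-\phi(\alpha)\|_2
\le\frac{\|q-\alpha\|_4\,\|q+\alpha\|_4}\eps
\le2\sqrt3\,\eps^{-3/2}k^{-1/4}\alpha.
\end{equation}
Jensen's inequality under the density $G/c$, together with
$\log(1+t^2)\le t$ for $t\ge0$, gives
\[
\Ent(G)\le c\log\bigl(1+\sd(G)^2/c^2\bigr)\le\sd(G).
\]
To pass from $G$ to $g$, use $t\log(t/c)-t+c\ge0$. At $t=\bar g$, this
inequality gives $\bar g+\Ent(g)\le c+\EE[g\log(g/c)]$. Since $g\le G$, it
also gives, pointwise,
\[
g\log\frac gc\le\Bigl(G\log\frac Gc\Bigr)_+
\le\Bigl(G\log\frac Gc-G+c\Bigr)+(G-c)_+.
\]
Consequently,
\[
\bar g+\Ent(g)\le c+\Ent(G)+\EE(G-c)_+\le a+\tfrac32\sd(G),
\]
and \eqref{eq:claim} follows from \eqref{eq:sd}.

By \eqref{eq:onepoint} and \eqref{eq:claim}, position $(i,j)$ contributes at
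most $\frac ak(\log k+1+\Delta(\eps,k))$ to \eqref{eq:subadd}. For each of the
$km$ positions, the average of $\alpha$ over the random supersample is
$R_\eps$. Summing completes the proof.
\end{proof}

\section{Sharp Bounds for Learning VC Classes}\label{sec:vc}

Recall that the VC dimension $d$ of $\HS$ is the largest size of a set on
which $\HS$ realizes every labelling. A distribution is \emph{realizable} if
hypotheses in $\HS$ have arbitrarily small error under it. Its finite samples
are then almost surely realizable.

The \emph{one-inclusion graph} of inputs $x_1,\dots,x_{n+1}$ has as vertices
their labellings by $\HS$. Two vertices are adjacent if they differ in exactly
one position. A \emph{probability assignment}, chosen from the inputs alone,
gives each edge $\{v,w\}$ nonnegative weights with $P(v,w)+P(w,v)=1$. Its
\emph{out-degree} is $\max_v\sum_wP(v,w)$. Given all labels but one, the
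\emph{one-inclusion graph algorithm} predicts the forced label if there is
one. Otherwise two adjacent vertices $v,w$ fit the data, and it follows $w$
with probability $P(v,w)$.

Every one-inclusion graph of $\HS$ has an assignment of out-degree at most $d$
\cite{HLW}. Fix one for each finite set of inputs, and let $b$ be the
resulting base rule. Every realizable sequence $s$ then satisfies
\begin{equation}\label{eq:hlw}
\sum_i\err(s_{-i},s_i)\le d.
\end{equation}
Repeated examples contribute nothing to this sum, since their labels are
forced. The following is our main result.

\begin{theorem}\label{thm:vc}
Let $\HS$ have VC dimension $d$.
\begin{enumerate}
\item[(i)] For every realizable $\Dist$, the one-inclusion graph algorithm
$\Alg$ given by $b$ satisfies
\[
\loo(\Alg)\le\frac d{n+1}\bigl(\log(n+1)+1\bigr).
\]
\item[(ii)] For $0<\eps\le1/4$, the smoothing $\Alg^\eps$ of $b$ is a
one-inclusion graph algorithm of out-degree at most $d/(1-\eps)^2$. For every
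realizable $\Dist$ and all $k\ge2$ and $m\ge1$,
\[
\ecmi(\Alg^\eps)\le\frac{md}{(1-\eps)^2(n+1)}
\bigl(\log k+1+\Delta(\eps,k)\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:hlw} and exchangeability, $b$ has risk at most $d/(n+1)$. Part
(i) follows from Theorem~\ref{thm:loo}.

For (ii), let $p=1-\eps$. Let $v$ be a vertex and $s$ the corresponding
labelled sequence. Put $q_i(v)=\EE\err((s_{-i})^{(p)},s_i)$. Applying
\eqref{eq:hlw} to $s^{(p)}$ and taking expectations gives
\begin{equation}\label{eq:subloo}
p\sum_{i=1}^{n+1}q_i(v)\le d.
\end{equation}
If a vertex $w$ differs from $v$ only at position $i$, then
$q_i(v)+q_i(w)=1$. By \eqref{eq:phi}, the weights $P(v,w)=\phi(q_i(v))$
therefore form a probability assignment. Its algorithm is $\Alg^\eps$, and its
out-degree is at most $d/(1-\eps)^2$ by \eqref{eq:phi} and \eqref{eq:subloo}.
Finally, \eqref{eq:subloo} and exchangeability give $R_\eps\le d/(p(n+1))$.
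Apply Theorem~\ref{thm:smooth}.
\end{proof}

\begin{remark}
The choice $\eps=\min\{1/4,k^{-1/10}\}$ yields
\[
\ecmi(\Alg^\eps)\le\frac{md}{n+1}\bigl(\log k+1+O(k^{-1/10}\log k)\bigr)
\]
with a universal implied constant. This proves \eqref{eq:headline}. For $k=2$
and fixed $\eps$, the standard evaluated CMI is
$O(d\,\eps^{-1}\log^2(1/\eps))$, while the risk is at most
$d/((1-\eps)^2(n+1))$.
\end{remark}

The standard framework is often stated for a worst-case supersample. There,
the training example paired with a test point may be chosen adversarially. A
sparser subsample limits its influence.

\begin{theorem}\label{thm:worst}
Every class of VC dimension $d$ has a deterministic one-inclusion graph
algorithm such that $I(L;U)\le61d$ for $k=2$, every $n$, and every fixed
realizable supersample.
\end{theorem}

\begin{proof}
Let $p=1/5$. At an input $x$ whose label is not forced, predict $1$ if and
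only if $\EE\,b(s^{(p)},x)>1/2$. This defines a $\{0,1\}$-valued probability
assignment.

Fix a realizable supersample $z$ and a position $(i,j)$. Let $T_j$ be the part
of $S_n^{(p)}$ outside column $j$, and put
\[
q=\EE[\err(T_j,z_{ij})\mid U],\qquad\alpha_{ij}=\EE q.
\]
Note that $q$ does not depend on $U_j$. If $z_{ij}$ is held out, the other
entry of its column is discarded with probability $4/5$. A mistake on $z_{ij}$
therefore requires $U_j=i$ and $\frac45q+\frac15\ge\frac12$, that is,
$q\ge3/8$. Since $\sigma^2=1/5\le1/(3\sqrt2)=\rho_4^2$, Lemma~\ref{lem:hyper}
gives
\[
\PP(L_{ij}=1)\le\tfrac12(8/3)^4\alpha_{ij}^2.
\]
As $\mathrm H_b(t)\le t\log(e/t)\le2\sqrt{t/e}$, the entropy of $L_{ij}$ is at
most $\frac{64}9\sqrt{2/e}\,\alpha_{ij}\le6.1\,\alpha_{ij}$.

Position $(i,j)$ belongs to $S_n^{(p)}$ with probability $1/10$, independently
of $T_j$. When it does, the rest of the subsample is $T_j$. Applying
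\eqref{eq:hlw} to $S_n^{(p)}$ thus gives $\sum_{i,j}\alpha_{ij}\le10d$.
Subadditivity of entropy finishes the proof.
\end{proof}

We now show that the term $1/\log k$ in \eqref{eq:headline} has the right
order. The Ramsey argument that reduces a learner for thresholds to one that
uses only the order of its inputs is borrowed from \cite{ALMM}.

\begin{theorem}\label{thm:thresholds}
Let $\HS$ be the class of thresholds $x\mapsto\ind[x>t]$ on $\mathbb N$, which
has VC dimension $1$. Let $n=m(k-1)\ge31$. For every algorithm that
interpolates realizable samples, there is a realizable $\Dist$ with
\[
\ecmi(\Alg)\ge\frac m{n+2}\Bigl(\log k+\frac1{100}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\delta>0$ be sufficiently small in terms of $n$. Partition $[0,1]$ into
finitely many intervals of length at most $\delta$, and colour each
$(n+1)$-subset of $\mathbb N$ as follows. For every ordering of its elements,
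described by their ranks, and every realizable labelling of the first $n$,
record the interval containing the probability that $\Alg$, trained on those
$n$ examples, predicts $1$ on the last element. By Ramsey's theorem, there are
$w_1<w_2<\cdots$ all of whose $(n+1)$-subsets have the same colour.

Let $\theta$ and $V_{ij}$, for $i\in[k]$ and $j\in[m]$, be independent and
uniform on $(0,1)$. For a large integer $B$, let $\ZZ_{ij}$ have input
$w_{\lceil BV_{ij}\rceil}$, labelled by the threshold
$w_{\lceil B\theta\rceil}$. Given $\theta$, the supersample is i.i.d.\ from a
realizable distribution. It suffices to prove the bound on average over
$\theta$. Let $R$ be the average risk. Choose $B$ so that the $km+1$ rounded
indices are distinct with probability at least $1-\delta$.

Let $A_{ij}$ be the event that $V_{ij}$ and $\theta$ are adjacent when the
$km+1$ uniform variables are sorted. Its probability is $2/(km+1)$. Suppose
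that $(i,j)$ is held out, that $A_{ij}$ occurs, and that the rounded indices
are distinct. Exchanging $V_{ij}$ with $\theta$ preserves these conditions,
the training labels, and the relative order of the inputs. It reverses the
label of $\ZZ_{ij}$. The error probabilities before and after this
measure-preserving exchange therefore sum to at least $1-\delta$. The same
argument applies to adjacency among the $n$ training variables, $V_{ij}$, and
$\theta$. We conclude that
\begin{equation}\label{eq:swap}
\EE[\kappa_{ij}\ind_{A_{ij}}]\ge\frac1{km+1}-\delta,
\qquad R\ge\frac1{n+2}-\delta.
\end{equation}

If $R\ge2/(n+2)$, Theorem~\ref{thm:gen} already gives the result, so assume
otherwise. If $U_j=i'\ne i$, then $(i,j)$ is a training position, and $A_{ij}$
implies that no other training variable lies between $V_{ij}$ and $\theta$. At
most two of the $n$ training positions have this property. Moreover, the joint
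law of $\theta$, the training variables, and the test variable does not depend
on $(i',j)$. Hence the average of $\EE[\kappa_{i'j}\ind_{A_{ij}}]$ over $j$
and $i\ne i'$ is at most
\[
\frac{2R}n\le\frac4{n(n+2)}\le\frac1{4(km+1)},
\]
where we used $km\le2n$ and $n\ge31$. With \eqref{eq:swap}, this gives
\[
\frac1{km}\sum_{i,j}\EE\bigl[(\kappa_{ij}-\bar\kappa_j)\ind_{A_{ij}}\bigr]
\ge\frac{k-1}k\Bigl(\frac3{4(km+1)}-\delta\Bigr)\ge\frac{0.35}{km+1}.
\]
By the Cauchy--Schwarz inequality,
\[
\frac1m\sum_j\EE\Var(\kappa_{\cdot j})
\ge\Bigl(\frac{0.35}{km+1}\Bigr)^2\,\frac{km+1}2\ge\frac{0.03}{n+2}.
\]
Theorem~\ref{thm:gen} and \eqref{eq:swap} now bound the average information
from below by $m(\log k+0.015)/(n+2)-m\delta\log k$, which suffices for small
$\delta$.
\end{proof}

\begin{remark}
Thresholds can be learned with risk at most $1/(n+1)$. So when $k$ is bounded,
as in the standard framework, the worst-case risk certified for any
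interpolating algorithm exceeds the minimax risk by a factor bounded away from
one as $n\to\infty$. In this sense the leave-one-out framework is strictly
sharper than the standard one.
\end{remark}

\section{A Gap in the Hierarchy of Measures of Information}\label{sec:hier}

With binary labels, the losses and the predictions on a known supersample
determine each other. The next larger measure in the hierarchy of \cite{HMRD}
is the non-evaluated quantity $I(\Alg(S_n);U\mid\ZZ)$. We show that no
probability assignment extends Theorem~\ref{thm:vc} to this measure.

The construction starts from the coupon-collector argument used against proper
learners \cite{BHMZ,Proper}. We add inputs of probability zero at which even
an improper output is forced to reveal the missing coupon. Stemmer and Tsfadia
\cite{ST} use ``watermarks'' for a similar purpose in private learning.

\begin{theorem}\label{thm:lower}
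There are universal constants $c,C>0$ with the following property. For all
$d\ge2$ and $n\ge Cd$, there is a class of VC dimension at most $d$ on a finite
domain such that every one-inclusion graph algorithm satisfies
\[
\sup_{\Dist\text{ realizable}}I(\Alg(S_n);U\mid\ZZ)\ge
\begin{cases}
c\,d\log\dfrac nd&\text{if }k=2,\\[2ex]
c\,\dfrac dn\,\log\dfrac nd\;\log\log\dfrac nd&\text{if }m=1.
\end{cases}
\]
This holds for every probability assignment and every coupling of the
predictions at different inputs.
\end{theorem}

\begin{proof}
Let $J=\lfloor d/2\rfloor$, let $N$ be the largest integer with
$N\log(2N)\le n/J$, and let $\lambda=n/(JN)$. As $n/d\to\infty$, we have
$\lambda=\log(2N)+o(1)$ and $\lambda\sim\log(n/d)$, uniformly in $d$.

\emph{The class.} Let $W=\{0,\dots,N\}$. The inputs are the pairs $(a,e)$ with
$a\in[J]$ and $e\subseteq W$ of size one or two. For $v\in W^J$, let
$h_v(a,e)=\ind[v_a\in e]$. Each input is labelled $1$ by at most two values of
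$v_a$, so no three inputs with the same $a$ are shattered. The VC dimension is
therefore at most $2J\le d$.

Let $\Dist_v$ be uniform on the $JN$ inputs $(a,\{w\})$ with $w\ne v_a$, all
labelled $0$. It is realized by $h_v$. We draw $v$ uniformly and bound the
information on average over $v$.

Let $O_a$ be the set of $w\in W$ such that $(a,\{w\})$ does not occur in
$S_n$. Given $S_n$ and the output $\hat h$, the vector $v$ is uniform on
$\prod_aO_a$. The count $X=|O_a|-1$ has mean
$\mu=N(1-\frac1{JN})^n=\frac12+o(1)$, and
$\EE[X(X-1)]\le N^2(1-\frac2{JN})^n\le\mu^2$. For $C$ large enough,
\[
\PP(|O_a|=2)\ge\EE X-\EE[X(X-1)]\ge1/5.
\]

\emph{Reading a missing input from the output.} Let $F_a$ be the graph on $W$
whose edges are the two-element sets $e$ such that $\hat h(a,e)=1$ and $e$
meets every two-element set $e'$ with $\hat h(a,e')=1$. Any two edges of $F_a$
meet, so its edges form a star or a triangle. In particular, every edge has an
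endpoint of degree at most two.

Suppose that $|O_a|=2$. The label of $(a,O_a)$ is forced to be $1$, and the
label of $(a,e)$ is forced to be $0$ whenever $e\cap O_a=\emptyset$. Thus
$O_a$ is an edge of $F_a$, and $v_a$ is a uniformly random endpoint of it.

Let $G_a$ be a uniformly random neighbour of $v_a$ in $F_a$, or a fixed
element of $W\setminus\{v_a\}$ if there is none. The preceding observations
give
\begin{equation}\label{eq:guess}
\PP(G_a\in O_a)\ge\frac15\cdot\frac12\cdot\frac12=\frac1{20}.
\end{equation}
Given $v$, the vector $G$ is a randomized function of $\hat h$. It therefore
suffices to bound $\mathcal I=I(G;U\mid\ZZ,v)$ from below. Let $\mathbb Q$ be
the law of $(G,U,\ZZ,v)$ with $U$ replaced by an independent copy. The
Donsker--Varadhan inequality states that
$\mathcal I\ge\EE f-\log\EE_{\mathbb Q}e^f$ for every bounded $f$.

\emph{The case $k=2$.} Let $t=\lceil\lambda/2\rceil$. Let $E_a$ be the event
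that $(a,\{G_a\})$ occurs at least $t$ times in $\ZZ$ and never in $S_n$. Given
$v$, the $n$ held-out examples are independent of $(S_n,G)$. The number of
occurrences among them is binomial with mean $\lambda$, so Chebyshev's
inequality and \eqref{eq:guess} give $\PP(E_a)\ge1/40$ once $\lambda\ge8$.

For $A\subseteq[J]$, the event $\bigcap_{a\in A}E_a$ requires at least $t|A|$
positions, determined by $(G,\ZZ)$, to be held out. Its $\mathbb Q$-probability
is at most $2^{-t|A|}$. For $f=t\log2\cdot\sum_a\ind_{E_a}$, it follows that
\[
\EE_{\mathbb Q}e^f
=\EE_{\mathbb Q}\prod_a\bigl(1+(2^t-1)\ind_{E_a}\bigr)\le2^J.
\]
Hence $\mathcal I\ge J(t/40-1)\log2$, which gives the first bound.

\emph{The case $m=1$.} Let $E$ be the event that the held-out input equals
$(a,\{G_a\})$ for some $a$ and occurs only once in $\ZZ$. By \eqref{eq:guess},
$\PP(E)\ge1/(20N)$. Given $(G,\ZZ)$, at most $J$ positions qualify, so
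$\mathbb Q(E)\le J/n=1/(\lambda N)$. Taking $f=\ind_E\log\lambda$ gives
\[
\mathcal I\ge\frac{\log\lambda}{20N}-\frac1N
=\frac{J\lambda}n\Bigl(\frac{\log\lambda}{20}-1\Bigr),
\]
which gives the second bound.
\end{proof}

\begin{remark}
The first bound is tight. Order a finite class and return the first consistent
hypothesis, as in \cite{SZ}. This rule is a one-inclusion graph algorithm: on
each edge it follows the endpoint realized by the earlier hypothesis. Given
the supersample, it has at most $(2en/d)^d$ possible outputs by the
Sauer--Shelah lemma, so its CMI is at most $d\log(2en/d)$. The second bound
shows that, for fixed $d$, non-evaluated leave-one-out CMI misses the optimal
risk by a factor $\Omega(\log\log n)$ for every probability assignment.
\end{remark}

\section{Conclusion}

For interpolating algorithms, evaluated CMI recovers the bound $d/(n+1)$ up to
a factor $1+O(1/\log k)$ when a fraction $1/k$ of the supersample is held out,
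and this dependence on $k$ cannot be improved. A smoothed one-inclusion graph
algorithm achieves it for every split. If the whole classifier is observed, no
one-inclusion graph algorithm recovers even the rate $d/n$, in either the
standard or the leave-one-out framework.

\medskip
\noindent\textbf{Open problems.} We leave three questions unanswered.
\begin{enumerate}
\item For $m>1$, our assignments have out-degree up to $d/(1-\eps)^2$. Is
there always an assignment with out-degree at most $d$ and standard evaluated
CMI $O(d)$?
\item What is the best coefficient of $1/\log k$ in \eqref{eq:headline}? Our
results place it between $1/100$ and $1$ as $k\to\infty$.
\item Does every VC class have an interpolating learner with non-evaluated CMI
$O(d)$? By the proof of Theorem~\ref{thm:lower}, such a learner must sometimes
contradict a label on which all consistent hypotheses agree.
\end{enumerate}

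\end{document}
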